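# Online Learning with Mistakes and Abstentions: The Non-Realizable Case for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification in which the learner may abstain and the labels are arbitrary. When some hypothesis labels every example correctly, the best tradeoff between mistakes and abstentions is given by the Extended Littlestone's Dimension of Zhang and Chaudhuri. Without that assumption, the known bounds depend only on the size or the Littlestone's dimension of the class, and they can be far from optimal.

We give three results, each valid for every hypothesis class. First, when an abstention costs $c$, a weighted count of leaves in extended mistake trees determines the minimax regret within a factor $O(\log(1/c))$, for all horizons. No monotone measure of tree shapes can do much better. Second, for $c<1/2$ the minimax regret over $T$ rounds is $k^*\ln T/\ln\frac{1-c}{c}+O(1)$, where $k^*$ is the least number of mistakes compatible with boundedly many abstentions in the realizable case. Third, we determine the optimal tradeoff between mistakes and abstentions under $l$ corrupted labels, up to logarithmic factors.

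## 1 Introduction

A system that screens payments or patients can hand a doubtful case to a person, and this is often much cheaper than a wrong answer. The labels from which such a system learns are rarely explained perfectly by its model. We would therefore like to know how often it must abstain, and how often it must err, when the labels are arbitrary.

In the realizable case this question is well understood. Li et al. [LLWS11] studied online learners that never err, and Sayedi et al. [SZB10] allowed $k$ mistakes. Zhang and Chaudhuri [ZC16] found the optimal deterministic tradeoff for each hypothesis class $\mathcal H$. With $k$ mistakes allowed, the least possible number of mistakes plus abstentions is the Extended Littlestone's Dimension, $\mathrm{ELdim}(\mathcal H,k)$.

Two questions remain in the non-realizable case. The first concerns regret, when each abstention costs $c$. Neu and Zhivotovskiy [NZ20] proved upper bounds of order $\ln|\mathcal H|/(1-2c)$ and $d\ln(eT/d)/(1-2c)$, where $d$ is the Littlestone's dimension. Their lower bound is for a worst-case finite class and $c\ge1/4$. What is the optimal regret of a given class, especially when abstaining is cheap? The second question concerns separate budgets for mistakes and abstentions. The non-realizable bounds of [ZC16] also depend on $\mathcal H$ only through $|\mathcal H|$ or $d$. How much of the realizable tradeoff of a class survives when labels are corrupted?

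To answer the first question, we introduce the *extended tree shattering coefficient*. It determines the minimax regret of every class, at every horizon, within a factor $O(\ln(1/c))$. The factor is an absolute constant for $c\in[1/4,1/2]$, and the case $c=1/2$ is the $\Theta(\sqrt{dT})$ theorem of Alon et al. [ABD+21]. For fixed $c<1/2$ we go further and find the regret of every class up to an additive constant.

We then turn to separate budgets. If $\mathrm{ELdim}(\mathcal H,k)\le m$ and at most $l$ labels are corrupted, a randomized learner can guarantee $l+\tilde O(k+1)$ mistakes and $\tilde O(m)+O(\sqrt{dl})$ abstentions in expectation. Here $\tilde O$ hides one factor of $\ln(l+m+1)$. A converse shows that this is optimal for every class, apart from that logarithm and constant factors. We do not know whether the logarithm is needed in this last result. Like those of [ZC16], our results place no limit on computation.

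## 2 The Setting

We use the randomized prediction model of [ZC16]. In round $t$ the adversary shows an example $x_t\in\mathcal X$. The learner answers with probabilities $(p_{t,-1},p_{t,+1},p_{t,\bot})$ of predicting $-1$, predicting $+1$ and abstaining. These are functions of $x_t$ and the earlier labeled examples. The label $y_t\in\{-1,+1\}$ is then revealed.

**Basic Notation.** The class $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ has at least two members, and $d\ge1$ is its Littlestone's dimension, which may be infinite. For $V\subseteq\mathcal H$, let $V[(x,y)]=\{h\in V:h(x)=y\}$, and similarly for several labeled examples. The letter $C$ denotes an absolute constant.

**Penalties.** The mistake penalty, the abstention penalty and the loss of the best hypothesis are
$$M=\sum_t p_{t,-y_t},\qquad A=\sum_t p_{t,\bot},\qquad L=\min_{h\in\mathcal H}|\{t:h(x_t)\ne y_t\}|.$$

**Regret.** For an abstention cost $c\in(0,1/2]$, the minimax regret is
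$$R(\mathcal H,T,c)=\inf_{\text{learners}}\ \sup_{\text{sequences of length}\le T}(M+cA-L).$$

**Corrupted Labels.** A sequence satisfies the *$l$-mistake assumption* if $L\le l$, and is *realizable* if $L=0$. Upper bounds under this assumption also apply under the $l$-bias assumption of [ZC16], where the labels come from a function that differs from some hypothesis on at most $l$ points. It suffices to answer repeated examples from memory and to run the learner on the rest.

## 3 Extended Tree Shattering Coefficient

We first recall the realizable theory. We then define our measure and show that it characterizes the regret.

### 3.1 Background: Extended Mistake Trees and Mistake Bounds

An *extended mistake tree* for $V$ is a finite full binary tree with examples at its internal nodes and members of $V$ at its leaves. The two branches out of a node are labeled $-1$ and $+1$, and each leaf agrees with all labeled examples on its path. One branch out of each node is marked by a dashed edge. We say that it leads to the *dashed child*, and that the other leads to the *solid child*.

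Let $s(\lambda)$ be the number of steps to a solid child on the path to a leaf $\lambda$. The tree is *$(k,m)$-difficult* if every leaf with $s(\lambda)\le k$ has depth at least $m$. The supremum of the $m$ for which $V$ has such a tree is $\mathrm{ELdim}(V,k)$. Note that $\mathrm{ELdim}(\mathcal H,k)\ge d$ for all $k$.

We use three published results.

**Fact 1** ([L87]). *The Standard Optimal Algorithm (SOA) is deterministic, never abstains, and makes at most $d$ mistakes on any realizable sequence.*

**Fact 2** ([ZC16]). *For nonempty $V$, $\mathrm{ELdim}(V,k)\le m$ if and only if some deterministic learner has $M\le k$ and $M+A\le m$ on all $V$-realizable sequences.*

**Fact 3** ([FHMM23]). *There is an absolute constant $C_0$ such that the following holds for $1\le d<\infty$ and all $l\ge0$. Under the $l$-mistake assumption, some learner that never abstains guarantees $M\le l+C_0(\sqrt{dl}+d)$. No such learner guarantees a bound smaller than $l+\sqrt{dl}/C_0$.*

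### 3.2 Definition and Basic Properties

**Definition 1** (Extended Tree Shattering Coefficient). For $q\in(0,1]$, the *weight* of an extended mistake tree is $\sum_\lambda q^{s(\lambda)}$, summed over its leaves. Let $\mathcal S_q(V,t)$ be the largest weight of an extended mistake tree for $V$ of depth at most $t$, and let $\mathcal S_q(\emptyset,t)=0$.

**Recursive Definition.** For nonempty $V$ we have $\mathcal S_q(V,0)=1$. Splitting a tree at its root gives
$$\mathcal S_q(V,t)=\max_{x,y}\Big(\mathcal S_q(V[(x,y)],t-1)+q\,\mathcal S_q(V[(x,-y)],t-1)\Big).\tag{1}$$
For $q=1$ this is the recursion for the tree shattering coefficient of [ZC16], which we write as $\mathcal S=\mathcal S_1$.

**Lemma 1.** *The following hold.*

(a) *$\mathcal S_q(V,t)$ is nondecreasing in $q$, $V$ and $t$. Moreover, $\mathcal S_q(V,t)\le(1+q)^t$ and $\mathcal S_q(V,t+t')\le\mathcal S_q(V,t)\,\mathcal S_q(V,t')$.*

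(b) *If $1\le K\le1/q$, then $\mathcal S_{Kq}(V,t)\le\mathcal S_q(V,t)^K$.*

(c) *If $t\ge n\ge d$, then $\mathcal S(\mathcal H,t)\le(et/n)^d\,\mathcal S(\mathcal H,n)$.*

(d) *If $\mathrm{ELdim}(V,k)\le m$, then $\mathcal S_q(V,t)\le(1+q)^m(1+qt)^k$.*

### 3.3 Characterization of the Minimax Regret

**Theorem 1.** *Suppose we are given a class $\mathcal H$, a horizon $T\ge1$ and a cost $c\in(0,1/2]$. Let*
$$n=\min\big\{T,\ \max\{d,\lceil(1-2c)^2T\rceil\}\big\},\qquad \Psi=\sqrt{T/n}\;\ln\mathcal S_c(\mathcal H,n).$$
*Then*
$$\frac{\Psi}{C\ln(1/c)}\ \le\ R(\mathcal H,T,c)\ \le\ C\,\Psi .$$

Three special cases help in reading the formula.

- For $c\le1/4$, $\Psi$ is within a constant factor of $\ln\mathcal S_c(\mathcal H,T)$.
- For fixed $c<1/2$, the regret is $\Theta(\ln\mathcal S(\mathcal H,T))$, with constants that depend only on $c$.
- For $c=1/2$, abstaining is the same as guessing, and the regret is $\Theta(\min\{T,\sqrt{dT}\})$.

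The proof begins with a reduction to random labels. A *flipping adversary* chooses in each round an example $x_t$, a *default label* $\sigma_t$ and a probability $\pi_t\in\{0,c\}$. It then reveals $y_t=-\sigma_t$ with probability $\pi_t$, and $y_t=\sigma_t$ otherwise. It may use private randomness and may stop early.

Let $N$ be the set of flipped rounds. For $h\in\mathcal H$, define
$$P_h=\{t\in N:h(x_t)\ne\sigma_t\},\qquad Q_h=\{t\notin N:h(x_t)\ne\sigma_t\}.$$
The *gain* of $h$ is $|P_h|-|Q_h|$. Since $h$ errs $|N|-|P_h|+|Q_h|$ times, the largest gain is $G=|N|-L$.

**Lemma 2.** *Every flipping adversary that plays at most $T$ rounds has $\mathbb E\,G\le R(\mathcal H,T,c)$. Equality holds for one that plays $T$ rounds and chooses $(x_t,\sigma_t,\pi_t)$ as a function of $y_1,\dots,y_{t-1}$. The infimum defining $R$ is attained.*

The next lemma is the key to cheap abstention. A union bound over all labelings would have to describe both $P_h$ and $Q_h$, and describing $Q_h$ is too expensive. We instead discard a random half of the rounds. This removes $Q_h$ at a price of one bit per element.

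**Lemma 3.** *If $c\le1/4$, then $R(\mathcal H,T,c)\le\log_2\mathcal S_{4c}(\mathcal H,T)$.*

For costs near $1/2$, we reveal the labels of the best hypothesis on larger and larger random sets of rounds, and track the information that they carry.

**Lemma 4.** *With $n$ as in Theorem 1, $R(\mathcal H,T,c)\le27\sqrt{T/n}\,\ln\mathcal S(\mathcal H,n)$.*

A single construction gives the lower bound in both ranges.

**Lemma 5.** *Let $b\ge1$ be an integer, $g>0$ and $\gamma\in(0,1/2]$. Suppose that when $b$ labels are flipped independently with probability $c$, the flipped labels outnumber the others by at least $g$ with probability at least $\gamma$. Then for every $t\ge1$,*
$$R(\mathcal H,bt,c)\ge\frac{g\,\ln\mathcal S_\gamma(\mathcal H,t)}{72\ln(1/\gamma)}.$$

### 3.4 A Limit on Measures Defined by Trees

The factor $\ln(1/c)$ in Theorem 1 is nearly unavoidable. Write $\mathcal H\preceq\mathcal H'$ if every extended mistake tree for $\mathcal H$ becomes one for $\mathcal H'$ after its examples and hypotheses are suitably replaced. Littlestone's dimension, $\mathrm{ELdim}$ and $\mathcal S_q$ are all monotone under $\preceq$.

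**Theorem 2.** *Let $m\ge4$ be an integer, $c=1/m$ and $T=m^2$. There are classes $\mathcal H\preceq\mathcal H'$ such that*
$$R(\mathcal H,T,c)=\Omega\Big(\frac{\ln m}{\ln\ln m}\Big)\qquad\text{and}\qquad R(\mathcal H',T,c)\le9.$$

Thus any characterization by a $\preceq$-monotone measure leaves a gap of $\Omega(\ln(1/c)/\ln\ln(1/c))$ between its upper and lower bounds.

## 4 Regret and Extended Littlestone's Dimension

We next express the regret through $\mathrm{ELdim}$, first for all horizons and then asymptotically.

### 4.1 Bounds for All Horizons

Let $\kappa=\min_{k\ge0}\big(k+c\min\{\mathrm{ELdim}(\mathcal H,k),T\}\big)$. This is the price of the best point on the realizable tradeoff curve.

**Theorem 3.** *Every learner has $M+cA\ge\kappa/4$ on some realizable sequence of length at most $T$. Conversely, if $c\le1/4$, then for every $k\ge0$,*
$$R(\mathcal H,T,c)\le6c\,\mathrm{ELdim}(\mathcal H,k)+k\log_2(1+4cT).$$
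*In particular, for $c\le 1/4$ we have $\kappa/4\le R(\mathcal H,T,c)\le\kappa\max\{6,\log_2(1+4cT)\}$.*

Arbitrary labels therefore multiply the price of the realizable abstentions by a constant only. The next theorem shows that the logarithm multiplying the mistakes is necessary.

### 4.2 Exact Asymptotics

Let $k^*(\mathcal H)=\min\{k:\mathrm{ELdim}(\mathcal H,k)<\infty\}$. If $d<\infty$, then $k^*\le d$ by Facts 1 and 2. If $d=\infty$, the regret is linear in $T$ by Theorem 3. For $c<1/2$, write $\theta=(1-c)/c$.

**Theorem 4.** *If $d<\infty$ and $0<c<1/2$, then*
$$R(\mathcal H,T,c)=k^*(\mathcal H)\log_\theta T+O(1),$$
*where the $O(1)$ term is bounded in terms of $\mathcal H$ and $c$ only.*

The upper bound is attained by an explicit learner.

> **Algorithm 1: Tree-Weighted Majority with Abstentions**
>
> Input: class $\mathcal H$, horizon $T$, cost $c<1/2$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$. For $y\in\{-1,+1\}$, compute
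> $$K_y=\sum_{w\in\{\pm1\}^{t-1}}\theta^{-|\{i<t:\,w_i\ne y_i\}|}\ \mathcal S\big(\mathcal H[(x_1,w_1),\dots,(x_{t-1},w_{t-1}),(x_t,y)],\,T-t\big).$$
> 2. Let $\sigma$ maximize $K_y$, and let $r=(K_\sigma+K_{-\sigma}/\theta)/(K_{-1}+K_{+1})$.
> 3. Abstain with probability $\min\{1,\log_\theta(1/r)/c\}$, and otherwise predict $\sigma$.
> 4. Receive $y_t$.

**Lemma 6.** *Algorithm 1 guarantees $M+cA-L\le\log_\theta\mathcal S(\mathcal H,T)$.*

### 4.3 Case Study: Parities and Other Finite Classes

Let $\mathcal H$ be the parities on $\{0,1\}^m$, so that $d=m$. Abstaining exactly on the examples outside the span of the earlier ones shows that $\mathrm{ELdim}(\mathcal H,k)=m$ for all $k$. By Theorem 3, the regret is $\Theta(c\min\{m,T\})$ for $c\le1/4$. The bound $O(\ln|\mathcal H|)$ is too large by a factor of order at least $1/c$.

For large costs the picture is different. Splitting until one hypothesis remains shows that every finite class has $\mathcal S(\mathcal H,t)=|\mathcal H|$ for $t\ge|\mathcal H|-1$. For $c\in[1/4,1/2)$ and $T\ge|\mathcal H|/(1-2c)^2$, Theorem 1 then gives regret $\Theta(\ln|\mathcal H|/(1-2c))$. In this range the bound of [NZ20] is tight for *every* finite class.

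### 4.4 Case Study: Unions of Singletons

Let $\mathcal H$ consist of the functions on an infinite domain that equal $-1$ on at most $d$ points. By [ZC16], $k^*=d$ and $\mathcal S(\mathcal H,t)=\binom t{\le d}$. Theorem 4 gives regret $d\log_\theta T+O(1)$.

For $c\in[1/4,1/2)$ and $T\ge d/(1-2c)^2$, Theorem 1 gives the uniform estimate
$$R(\mathcal H,T,c)=\Theta\Big(\frac d{1-2c}\,\ln\frac{e(1-2c)^2T}{d}\Big).$$
By Lemma 1(c), this is the largest possible order for a class of Littlestone's dimension $d$.

## 5 Separate Budgets for Mistakes and Abstentions

We now bound $M$ and $A$ separately, on sequences of any length that satisfy the $l$-mistake assumption.

### 5.1 Lower Bounds

**Theorem 5.** *Let $r,a\ge0$. Suppose that a learner guarantees $M\le l+r$ and $A\le a$ under the $l$-mistake assumption. Then*
$$a+r+1\ \ge\ \frac1C\Big(\mathrm{ELdim}\big(\mathcal H,\lfloor6(r+1)\rfloor\big)+\sqrt{dl}\Big).$$

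### 5.2 Upper Bounds

Up to a logarithm, these two obstacles are the only ones.

**Theorem 6.** *Suppose that $\mathrm{ELdim}(\mathcal H,k)\le m<\infty$. Let $l\ge0$ and $\Lambda=\ln(l+m+1)$. There is a learner that guarantees, under the $l$-mistake assumption,*
$$M\le l+C(1+k\Lambda)\qquad\text{and}\qquad A\le C\big(m\Lambda+\sqrt{dl}\big).$$

For parities on $m$ bits, this gives $l+O(1)$ mistakes with $O(m\Lambda+\sqrt{ml})$ abstentions. With the same number of mistakes, the general bound of [ZC16], which is for deterministic learners, is linear in $l$ and exponential in $m$.

## 6 Related Work

The tradeoff between mistakes and abstentions was developed in [LLWS11, SZB10, DZ13, ZC16]. We take extended mistake trees, $\mathrm{ELdim}$ and the unweighted tree shattering coefficient from [ZC16]. The closest work on regret is [NZ20], which brings Chow's cost model [C70] to prediction with expert advice and shows that abstention permits fast rates. Algorithm 1 combines their use of the mix loss with Vovk's aggregation [V98] and with look-ahead weights in the style of [CBFHW96].

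Without abstentions, Ben-David et al. [BPS09] showed that Littlestone's dimension governs the regret up to a logarithm. Alon et al. [ABD+21] removed the logarithm by chaining fractional covers, and Ashkezari and Ben-David [AB26] extended this to arbitrary label spaces. Lemma 4 follows their multiscale plan, with mutual information used as in [AAV18], and obtains a bound specific to each class. Lemma 2 is an instance of the minimax duality of [AABR09, RST10]. The random deletions in Lemmas 1(c) and 3 are in the spirit of Clarkson and Shor [CS89]. Random walks on mistake trees underlie the randomized Littlestone dimension of [FHMM23]. Bhaskar [B21] proved that the tree shattering coefficient, under the name thicket shatter function, has an integer growth exponent whenever it is polynomially bounded. Theorem 4 shows that such an integer fixes the leading constant of the regret.

Other models charge for abstentions differently. In the model of [GHMS23], adversarial examples are injected into an i.i.d. stream, and abstaining on them is free. Tight tradeoffs against oblivious injections appear in [BEG+26], which uses a geometrically weighted count of shattered sets, and [M26] treats the agnostic case. In the batch setting, [BZ21] obtains fast rates through abstention, and [J26] characterizes a minimax risk with abstention class by class. These works assume random examples, so their results do not apply to our sequences.

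## A Proofs from Section 3

**Proof of Lemma 1.**

(a) Monotonicity follows from the definition, and the bound $(1+q)^t$ follows from (1). For the last inequality, cut a tree at depth $t$. Each subtree that is removed has weight at most $\mathcal S_q(V,t')$.

(b) We use induction on $t$. Fix $x$, and let $a\ge b$ be the two values of $\mathcal S_q(V[(x,\pm1)],t-1)$. By the inductive hypothesis and $Kq\le1$, this $x$ contributes at most $a^K+Kq\,b^K$ to the recursion for $\mathcal S_{Kq}$. Finally,
$$a^K+Kq\,b^K\le a^K+Kq\,a^{K-1}b\le(a+qb)^K.$$

(c) Take a tree of depth at most $t$ with $\mathcal S(\mathcal H,t)$ leaves. At each node, mark the branch that SOA predicts after seeing the path to that node. By Fact 1, each path takes at most $d$ unmarked branches.

Choose $n$ of the $t$ levels uniformly at random. Replace each node on the other levels by its marked subtree. The resulting tree has depth at most $n$. A leaf survives if all its unmarked branches lie on chosen levels, and this has probability at least $\binom nd/\binom td\ge(n/(et))^d$. Taking expectations proves the claim.

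(d) Let $F(k,m,t)=(1+q)^m\sum_{j\le k}\binom tjq^j$, which is at most $(1+q)^m(1+qt)^k$. We show $\mathcal S_q(V,t)\le F(k,m,t)$ by induction on $t$. The case $t=0$ is clear. Fix $x$ in (1). If one of $V[(x,\pm1)]$ is empty, then $x$ contributes at most $F(k,m,t-1)$. Otherwise, consider the answer of the learner of Fact 2 when $x$ is the first example.

- If it abstains, both subclasses have $\mathrm{ELdim}(\cdot,k)\le m-1$. The contribution is at most $(1+q)F(k,m-1,t-1)\le F(k,m,t)$.
- If it predicts $y$, then $k\ge1$ and $\mathrm{ELdim}(V[(x,-y)],k-1)\le m$. Since $q\le1$ and $F$ is nondecreasing in $k$, the contribution is at most $F(k,m,t-1)+qF(k-1,m,t-1)=F(k,m,t)$. ∎

**Proof of Lemma 2.** Against a flipping adversary, each of the three answers has conditional expected cost at least $\pi_t$ in round $t$. Hence $\mathbb E[M+cA]\ge\mathbb E|N|$ for every learner, which gives $R\ge\mathbb E\,G$.

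Extending a sequence with the labels of its best hypothesis cannot decrease $M+cA-L$. We may therefore restrict attention to sequences of length exactly $T$. For labeled histories $z$, let $W_T(z)=-L(z)$ and
$$W_{t-1}(z)=\sup_x\min_p\max_y\big(p_{-y}+c\,p_\bot+W_t(z,(x,y))\big).$$
By backward induction, $R=W_0$, and the learner that plays a minimizing $p$ attains this value. Each $W_t$ takes finitely many values, so the supremum over $x$ is attained.

By the minimax theorem for finite games, the inner min-max equals
$$\max_{\rho\in[0,1]}\Big(\min\{\rho,1-\rho,c\}+\rho\,W_t(z,(x,+1))+(1-\rho)\,W_t(z,(x,-1))\Big).$$
This piecewise linear function of $\rho$ has a maximizer in $\{0,c,1-c,1\}$. Such a maximizer is a default label together with a flip probability $\pi_t\in\{0,c\}$, and the first term then equals $\pi_t$. Unrolling the recursion gives $R=\mathbb E[\sum_t\pi_t-L]=\mathbb E\,G$. ∎

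**Proof of Lemma 3.** Take the optimal adversary of Lemma 2, and fix $B\subseteq[T]$. For $P\subseteq B\cap[t]$, let $V_{t,P}$ be the set of hypotheses that disagree with the default label on the rounds in $P$ and agree with it on the other rounds of $B\cap[t]$. Define
$$Z^B_t=\sum_{P\subseteq B\cap N\cap[t]}4^{|P|}\,\mathcal S_{4c}(V_{t,P},T-t).$$

We claim that $Z_t^B$ is a supermartingale. If $t\notin B$, then $Z^B_t\le Z^B_{t-1}$ by monotonicity. Suppose $t\in B$, and consider the term of $Z^B_{t-1}$ with index $P$ and class $V=V_{t-1,P}$. It gives rise to the term with index $P$, and also to the term with index $P\cup\{t\}$ if round $t$ is flipped. Their conditional expected sum is
$$4^{|P|}\Big(\mathcal S_{4c}(V[(x_t,\sigma_t)],T-t)+4\pi_t\,\mathcal S_{4c}(V[(x_t,-\sigma_t)],T-t)\Big).$$
By (1) and $\pi_t\le c$, this is at most $4^{|P|}\mathcal S_{4c}(V,T-t+1)$. The claim follows, so $\mathbb E\,Z^B_T\le\mathcal S_{4c}(\mathcal H,T)$ for every $B$.

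Now fix the whole sequence, let $h$ have the largest gain, and choose $B$ uniformly at random. With probability $2^{-|P_h|-|Q_h|}$, the set $B$ contains $P_h$ and avoids $Q_h$. In that case $h\in V_{T,P_h}$, so $Z^B_T\ge4^{|P_h|}$. Therefore
$$\mathbb E_B\,Z^B_T\ge2^{|P_h|-|Q_h|}=2^G.$$
By Jensen's inequality, $2^R\le\mathbb E\,2^G\le\mathcal S_{4c}(\mathcal H,T)$. ∎

**Proof of Lemma 4.** Write $f(t)=\ln\mathcal S(\mathcal H,t)$, $\varepsilon=1-2c$ and $\alpha=\sqrt{n/T}$. If $d\ge T$, then $n=T$ and $R\le cT\le T\ln2=f(n)$. So assume $d<T$. Then $n\ge d$, and
$$d\le f(n)/\ln2,\qquad\alpha\ge\varepsilon,\qquad n-\varepsilon^2T\le d.$$

Take the optimal adversary of Lemma 2. Choose a best hypothesis as a function of $y_1,\dots,y_T$, and let $w_t$ be its label on $x_t$. Let $\mu_t=\mathbb E[y_t\mid y_{<t}]$, so that $|\mu_t|=1-2\pi_t\ge\varepsilon$. Since $L=\sum_t(1-w_ty_t)/2$,
$$2R=\sum_{t=1}^T\mathbb E\big[w_ty_t-|\mu_t|\big].\tag{2}$$

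*Step 1: a chain of conditional expectations.* Let $\rho_j=\min\{1,2^jn/T\}$, and let $J$ be the first index with $\rho_J=1$. Draw nested sets $B_0\subseteq\dots\subseteq B_J=[T]$ with $\Pr(t\in B_j)=\rho_j$, independently across rounds and independently of the labels. Let $U=(B_0,\dots,B_J)$. Set $w^j_t=w_t$ if $t\in B_j$, and $w_t^j=0$ otherwise. Define
$$\mathcal G^j_t=\sigma(U,\,y_{<t},\,w^j_{\le t}),\qquad u^j_t=\mathbb E[w_t\mid\mathcal G^j_t],\qquad v^j_t=\mathbb E[y_t\mid\mathcal G^j_t].$$
These $\sigma$-fields increase with $j$, and $u^J_t=w_t$. Martingale increments are orthogonal, so
$$\mathbb E[w_ty_t]=\mathbb E[u^0_tv^0_t]+\sum_{j<J}\mathbb E\big[(u^{j+1}_t-u^j_t)(v^{j+1}_t-v^j_t)\big].\tag{3}$$

*Step 2: the revealed labels predict $w_t$.* Let $\hat w_t$ be the prediction of SOA on $x_t$ after it has seen the pairs $(x_i,w_i)$ with $i\in B_j$ and $i<t$. By Fact 1, $\hat w_t\ne w_t$ for at most $d$ rounds $t\in B_j$. The event $t\in B_j$ is independent of $(\hat w_t,w_t)$, so $\sum_t\Pr(\hat w_t\ne w_t)\le d/\rho_j$. As $\hat w_t$ is $\mathcal G^j_t$-measurable,
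$$\sum_t\mathbb E(w_t-u^j_t)^2\le\sum_t\mathbb E(w_t-\hat w_t)^2\le4d/\rho_j.\tag{4}$$

*Step 3: the revealed labels say little about $y_t$.* Let $\mathsf H$ denote entropy in nats. The sequence $w^j$ is a function of $(y,U)$, and $U$ is independent of $y$. Hence $\mathsf H(y)=\mathsf H(w^j,y\mid U)$. Expanding the right side in the order $w^j_1,y_1,w^j_2,y_2,\dots$ gives
$$I_j:=\sum_t\big(\mathsf H(y_t\mid y_{<t})-\mathsf H(y_t\mid\mathcal G^j_t)\big)=\sum_t\mathsf H(w^j_t\mid U,y_{<t},w^j_{<t}).$$

Given $U$, rounds outside $B_j$ contribute nothing to the last sum. For $t\in B_j$, let $V$ be the set of hypotheses consistent with the earlier revealed labels, and let $r=|B_j\cap[t,T]|$. Assign to the value $w$ the number $\mathcal S(V[(x_t,w)],r-1)/\mathcal S(V,r)$. These two numbers are determined by $(U,y_{<t},w^j_{<t})$, and by (1) their sum is at most one. The product of the numbers assigned to the actual values telescopes to $1/\mathcal S(\mathcal H,|B_j|)$. Entropy is at most cross-entropy, so $I_j\le\mathbb E f(|B_j|)$.

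By Lemma 1(a), $f(t)\le(1+t/t')f(t')$ for all $t'\ge1$. Taking $t'=2^jn\ge\mathbb E|B_j|$ and applying Lemma 1(c), we obtain
$$I_j\le2f(2^jn)\le2\big(f(n)+d(1+j\ln2)\big)\le2(j+3)f(n).$$
Pinsker's inequality now gives
$$\sum_t\mathbb E(v^j_t-\mu_t)^2\le2I_j\le4(j+3)f(n).\tag{5}$$

*Step 4: the increments.* Conditional expectation is an orthogonal projection. Hence
$$\mathbb E(u^{j+1}_t-u^j_t)^2\le\mathbb E(w_t-u^j_t)^2,\qquad \mathbb E(v^{j+1}_t-v^j_t)^2\le\mathbb E(v^{j+1}_t-\mu_t)^2.$$
For $j<J$ we have $\rho_j=2^j\alpha^2$. By Cauchy–Schwarz, (4) and (5), the increments in (3), summed over $t$ and $j$, total at most
$$\sum_{j\ge0}\frac4\alpha\sqrt{(j+4)\,2^{-j}\,d\,f(n)}\ \le\ \frac{45f(n)}\alpha.$$
Here we used $4/\sqrt{\ln2}<5$ and $\sum_{j\ge0}\sqrt{(j+4)2^{-j}}<9$.

*Step 5: the first term.* Let $\nu_t=\max\{|\mu_t|,\alpha\}$. Then
$$u^0_tv^0_t\le|v^0_t|\le\frac{(v^0_t)^2+\nu_t^2}{2\nu_t}.$$
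Since $\mathbb E[v^0_t\mid y_{<t}]=\mu_t$ and $\nu_t-|\mu_t|\le\alpha-\varepsilon$, it follows that
$$\mathbb E\big[u^0_tv^0_t-|\mu_t|\big]\le(\alpha-\varepsilon)+\frac{\mathbb E(v^0_t-\mu_t)^2}{2\alpha}.$$
Moreover, $T(\alpha-\varepsilon)\le(n-\varepsilon^2T)/\alpha\le d/\alpha$. By (5), the sum over $t$ is at most $(d+6f(n))/\alpha\le8f(n)/\alpha$.

Substituting Steps 4 and 5 into (2) gives $2R\le53f(n)/\alpha$. ∎

**Proof of Lemma 5.** A *trial* shows one example $b$ times, with a fixed default label and flip probability $c$. Using private coins, the adversary declares the trial a success with probability exactly $\gamma$, and only when the flipped labels lead by at least $g$. A hypothesis that disagrees with the default label gains at least $g$ in a successful trial. One that agrees with it gains zero in every trial.

If $t\le4$, one trial at an example where two hypotheses disagree gives $R\ge g\gamma$. This suffices, since $\ln\mathcal S_\gamma(\mathcal H,t)\le4\gamma$.

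Otherwise let $r=\lfloor t/5\rfloor$ and $q=\gamma/(1-\gamma)\in[\gamma,1]$. Take a tree of depth at most $r$ and weight $Z=\mathcal S_q(\mathcal H,r)$. We may assume that each dashed subtree weighs at least as much as its sibling, since moving a dashed edge to the heavier side never lowers the weight.

Give each leaf $\lambda$ the probability $\Pr(\lambda)=q^{s(\lambda)}/Z$. Then $\gamma^r\le\Pr(\lambda)\le1/Z$. The path to a random leaf moves from a node $v$ to its solid child with some conditional probability $p_v$, where $0<p_v\le q/(1+q)=\gamma$. Let
$$s_v=\big\lfloor\ln(1/p_v)/\ln(1/\gamma)\big\rfloor\ge1.$$

*The adversary.* It walks down from the root, using the label of the dashed edge as the default. At $v$, with probability $p_v/\gamma^{s_v}\le1$, it runs trials until one fails or $s_v$ have succeeded. After $s_v$ successes it moves to the solid child. In every other case it moves to the dashed child. The leaf it reaches has the distribution above. The hypothesis at that leaf gains at least $g\Gamma$, where $\Gamma$ is the sum of $s_v$ over the solid steps.

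*The gain.* For $p\le1/2$, the entropy of a coin with bias $p$ is at most $2p\ln(1/p)$. The chain rule for entropy therefore gives
$$\mathbb E\,\Gamma=\sum_v\Pr(\text{reach }v)\,p_vs_v\ \ge\ \sum_v\Pr(\text{reach }v)\,\frac{p_v\ln(1/p_v)}{2\ln(1/\gamma)}\ \ge\ \frac{\mathsf H(\lambda)}{4\ln(1/\gamma)}\ \ge\ \frac{\ln Z}{4\ln(1/\gamma)}.$$

*The duration.* The solid steps use $\Gamma\le\ln(1/\Pr(\lambda))/\ln(1/\gamma)\le r$ trials. Given the leaf, each dashed step uses at most $1/(1-\gamma)\le2$ trials in expectation. By Markov's inequality, given the leaf, the walk ends within $5r\le t$ trials with probability at least $1/2$.

Stop the adversary after $t$ trials if it has not finished. In that case, a hypothesis below the dashed child of the current node has nonnegative gain. Lemma 2 now yields
$$R(\mathcal H,bt,c)\ge\frac{g\,\mathbb E\,\Gamma}{2}\ge\frac{g\ln Z}{8\ln(1/\gamma)}.$$
Finally, $t\le9r$ and $q\ge\gamma$, so $\ln\mathcal S_\gamma(\mathcal H,t)\le9\ln Z$ by Lemma 1(a). ∎

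**Proof of Theorem 1.**

*Case 1: $c\le1/4$.* Here $n\ge T/4$, so Lemma 1(a) gives $\Psi/2\le\ln\mathcal S_c(\mathcal H,T)\le4\Psi$. Lemmas 3 and 1(b) give $R\le4\log_2\mathcal S_c(\mathcal H,T)$. The lower bound is Lemma 5 with $b=g=1$ and $\gamma=c$.

*Case 2: $c>1/4$.* By Lemma 1(b), $\ln\mathcal S\le4\ln\mathcal S_c$, so the upper bound follows from Lemma 4.

For the lower bound, let $\varepsilon=1-2c$ and $b=\lfloor T/n\rfloor$. Then $b\ge T/(2n)$ and $b\varepsilon^2\le1$. Let $X$ be the number of flipped labels minus the number of unflipped labels among $b$, and let $E$ be the event $X\ge\sqrt b/2$.

Under fair flips, $\mathbb EX^2=b$ and $\mathbb EX^4\le3b^2$. The Paley–Zygmund inequality and symmetry give $\Pr_{1/2}(E)\ge3/32$. By Cauchy–Schwarz and $\varepsilon^2\le1/4$,
$$\Pr\nolimits_{1/2}(E)^2\le\Pr\nolimits_c(E)\,(1-\varepsilon^2)^{-b}\le(4/3)^4\,\Pr\nolimits_c(E).$$
Hence $\Pr_c(E)\ge1/400$. Apply Lemma 5 with $g=\sqrt b/2$, $\gamma=1/400$ and $t=n$. Lemma 1 gives $\ln\mathcal S_\gamma\ge\gamma\ln\mathcal S\ge\gamma\ln\mathcal S_c$, so $R\ge\Psi/C$. ∎

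**Proof of Theorem 2.** The domain of $\mathcal H$ consists of infinitely many disjoint blocks of $m$ points. Its members are the functions that equal $+1$ outside a single block. The domain of $\mathcal H'$ consists of one block of $m$ points and a disjoint infinite set. Its members are arbitrary on the block and equal $-1$ on at most one point of the infinite set.

Take a tree for $\mathcal H$, and call its all-$(+1)$ path the spine. A step off the spine fixes the block, so each subtree hanging from the spine has depth less than $m$. Place distinct points of the infinite set on the spine. Place the $j$th point of the block of $\mathcal H'$ on level $j$ of each hanging subtree. Every path is then consistent with a member of $\mathcal H'$, so $\mathcal H\preceq\mathcal H'$.

For $\mathcal H'$, run separate learners on the two parts of the domain. The class is a product, so the regrets add. On the block, all trees have depth at most $m$, and Lemma 3 gives regret at most $m\log_2(1+4c)\le6$. On the infinite set, all trees of depth at most $T$ have at most $T+1$ leaves. Lemma 6, proved below, gives regret at most $\log_{m-1}(1+m^2)\le3$.

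For $\mathcal H$, show each point of $m$ blocks once, with default label $+1$ and flip probability $c$. Then $G$ is the largest number of flips in a block. Let $r$ be the largest integer with $r^r\le m$. A given block has at least $r$ flips with probability at least
$$\binom mr m^{-r}(1-1/m)^m\ge\frac1{4r^r}\ge\frac1{4m}.$$
By Lemma 2, $R\ge(1-e^{-1/4})\,r=\Omega(\ln m/\ln\ln m)$. ∎

## B Proofs from Section 4

**Proof of Theorem 3.** The displayed upper bound follows from Lemmas 3 and 1(d), since $\log_2(1+4c)\le6c$. Always abstaining gives $R\le cT$. Together these imply the upper bound in terms of $\kappa$.

For the lower bound, let $k=\lfloor\kappa/2\rfloor$, $a=k+1$ and $m=\min\{\mathrm{ELdim}(\mathcal H,k),T\}$. Then $a\ge\kappa/2$ and $cm\ge\kappa-k\ge\kappa/2$. Walk down a $(k,m)$-difficult tree. At each node, show its example, reveal the dashed label flipped with probability $c$, and follow the revealed label. Stop after $m$ steps or $a$ flips. The walk cannot reach a leaf earlier, and the sequence is realizable.

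As in Lemma 2, $\mathbb E[M+cA]\ge\mathbb E\min\{X,a\}$, where $X$ is binomial with parameters $(m,c)$. Using $\min\{X,a\}\ge a(1-(1-1/a)^X)$, we obtain
$$\mathbb E[M+cA]\ge a(1-e^{-cm/a})\ge(1-1/e)\min\{a,cm\}\ge\kappa/4.\qquad∎$$

**Proof of Lemma 6.** Define
$$\Phi_t=\sum_{w\in\{\pm1\}^t}\theta^{-|\{i\le t:\,w_i\ne y_i\}|}\,\mathcal S\big(\mathcal H[(x_1,w_1),\dots,(x_t,w_t)],T-t\big).$$
Then $\Phi_0=\mathcal S(\mathcal H,T)$, and the final value of $\Phi$ is at least $\theta^{-L}$. It suffices to bound the cost of round $t$ by $\log_\theta(\Phi_{t-1}/\Phi_t)$.

By (1), $K_{-1}+K_{+1}\le\Phi_{t-1}$. Also, $\Phi_t=K_{y_t}+K_{-y_t}/\theta$. Let $r'=(K_{-\sigma}+K_\sigma/\theta)/(K_{-1}+K_{+1})$, and put $u=\log_\theta(1/r)$ and $u'=\log_\theta(1/r')$, so that $0\le u\le u'$. We need the cost to be at most $u$ if $y_t=\sigma$, and at most $u'$ otherwise.

Since $r+r'=1/(1-c)$, concavity of the logarithm gives
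$$(1-c)\ln r+c\ln(\theta r')\le\ln\big((1-c)(r+r')\big)=0.$$
Equivalently, $(1-c)u+cu'\ge c$.

Let $p=\min\{1,u/c\}$ be the probability of abstaining. If $y_t=\sigma$, the cost is $cp\le u$. Otherwise the cost is $1-(1-c)p$. When $p=u/c$, this is at most $u'$ by the last inequality. When $p=1$, it equals $c\le u\le u'$. ∎

**Proof of Theorem 4.** Let $k=k^*(\mathcal H)$. Lemmas 6 and 1(d) give
$$R\le k\log_\theta(1+T)+\mathrm{ELdim}(\mathcal H,k)\log_\theta2.$$
Since $R\ge0$, it remains to prove the lower bound for $k\ge1$ and large $T$.

As $\mathrm{ELdim}(\mathcal H,k-1)=\infty$, there is a $(k-1,T)$-difficult tree. The adversary walks down this tree. It repeatedly shows the example at the current node, with the dashed label as default and flip probability $c$. A counter records the number of flipped labels minus the number of unflipped labels at this node. If the counter reaches $-1$, the adversary moves to the dashed child, where the counter starts again from zero.

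Let $\tau_j$ be the expected time for the counter to pass from $j$ to $j+1$. Then $\tau_0=1/c$ and $\tau_j=1/c+\theta\tau_{j-1}$. The expected time to reach $s$ is therefore at most $K\theta^s$, where $K=\theta/(c(\theta-1)^2)$.

A *search with target $s$* runs this process for at most $\lfloor2K\theta^s\rfloor$ rounds. If the counter reaches $s$, the search succeeds and the adversary moves to the solid child. Otherwise the search fails, and the adversary moves to the dashed child if it has already shown the current node. By Markov's inequality, a search fails with probability at most $1/2$.

A *stage* runs searches with targets $s_0,s_0-1,\dots,1$ until one succeeds. It lasts at most $2K\theta^{s_0+1}/(\theta-1)$ rounds. The adversary plays $k$ stages with
$$s_0=\Big\lfloor\log_\theta\frac{(\theta-1)T}{2K\theta k}\Big\rfloor,$$
so it uses at most $T$ rounds. Before any round, it has taken fewer than $T$ steps, at most $k-1$ of them solid. It is therefore at an internal node, and the strategy is well defined.

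A hypothesis at a leaf below the final node has gain equal to the sum of the successful targets. The expected number of failures in a stage is at most one. By Lemma 2, $R\ge k(s_0-1)=k\log_\theta T-O(1)$. ∎

## C Proofs from Section 5

**Proof of Theorem 5.** We first show that the learner has $M\le r$ on realizable sequences. Take a sequence labeled by $h$, on which the mistake penalty is $M_0$. Continue by repeating one example, with the label of $h$ flipped independently with probability $\delta\le1/2$. Stop after $l$ flips or $t$ further rounds. Each of these rounds has conditional expected mistake penalty at least $\delta(1-p_\bot)$. Hence
$$l+r\ge M_0+\mathbb E[\text{number of flips}]-\delta a.$$
Letting $t\to\infty$ and then $\delta\to0$ gives $M_0\le r$.

Now let $c=(r+1)/(2(a+r+1))$ and $T>6(r+1)/c$. The first part of Theorem 3 gives $\kappa\le4(r+ca)\le6(r+1)$. The $k$ that attains $\kappa$ thus satisfies
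$$k\le6(r+1)\qquad\text{and}\qquad\mathrm{ELdim}(\mathcal H,k)\le6(r+1)/c=12(a+r+1).$$
Since $\mathrm{ELdim}$ is nonincreasing in $k$, this bounds the first term of the theorem. It also shows that $d<\infty$.

Replacing abstentions by fair guesses gives a learner with $M\le l+r+a/2$ that never abstains. By Fact 3, $r+a/2\ge\sqrt{dl}/C_0$, which bounds the second term. ∎

**Proof of Theorem 6.** We have $d\le m$, and by Fact 2 we may assume $k\le m$. We first build a learner for a fixed horizon $T\ge m$ and then remove the horizon.

*Step 1: a fixed horizon.* The idea is that a learner with small regret that has abstained often must have made fewer mistakes than the best hypothesis. We use this surplus to pay for a learner with twice the abstention cost.

Let $\beta=1+k\log_2(1+T)$, $D=C_0(\sqrt{dl}+d)$ and $c_j=2^{-j-2}$. Let $J\ge0$ be the least integer with $c_Jm\le\beta$, so that $J\le\log_2m$. By Theorem 3,
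$$R_j:=R(\mathcal H,T,c_j)\le6c_jm+\beta.$$
In particular, $R_J\le7\beta$ and $R_0\le2m+\beta$. If $J\ge1$, then $\beta<2c_Jm$, and so $R_j\le8c_jm$ for all $j\le J$.

The learner runs phases $j=J,J-1,\dots,0$, followed by a final phase. Phase $j$ uses a fresh minimax learner for cost $c_j$. Let $M_j$, $A_j$ and $L_j$ be the penalties and the best loss within that phase. At all times,
$$M_j-L_j\le R_j-c_jA_j.$$

- Phase $j\ge1$ ends as soon as $A_j\ge24m$. At that point $M_j-L_j\le-16c_jm=-8c_{j-1}m\le-R_{j-1}$.
- Phase $0$ ends as soon as $A_0\ge4(D+2m+\beta)$. At that point $M_0-L_0\le-D$.
- The final phase uses the learner of Fact 3 with budget $l'=l-\sum_jL_j$. The best hypothesis overall errs at least $L_j$ times in phase $j$, and hence at most $l'$ times in the final phase. The mistake penalty of this phase is thus at most $l'+D$.

If the sequence ends in the first phase, then $M\le l+7\beta$. Otherwise, the excess of the current phase is cancelled by the preceding phase, and all earlier phases have $M_j\le L_j$. In that case $M\le l$. In all cases,
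$$M\le l+7\beta,\qquad A\le J(24m+1)+4(D+2m+\beta)+1.\tag{6}$$

*Step 2: removing the horizon.* By (6), $M+A\le U:=C_1(l+m)\ln(1+T)$ for an absolute constant $C_1\ge2$. Choose $T=C_2(l+m)^3$, where the integer constant $C_2$ is so large that $T>2U^2+1$. Let $\tau=1/(2U)<1/2$.

The new learner keeps a stored subsequence of the past rounds. In each round, it asks the learner of Step 1 for an answer on $x_t$, with the stored subsequence as history. If some label has probability at least $1-\tau$, the new learner predicts that label with certainty. Otherwise it copies the answer. It stores the round exactly when the old learner gave $y_t$ probability less than $1-\tau$.

The stored subsequence satisfies the $l$-mistake assumption, and each stored round adds more than $\tau$ to the old learner's $M+A$. So fewer than $2U^2$ rounds are ever stored, the horizon is never reached, and (6) holds throughout.

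Rounds that are not stored carry no penalty. On stored rounds, the abstention penalty does not increase, and the mistake penalty increases by a factor of at most $1/(1-\tau)\le1+2\tau$. The total mistake penalty thus increases by at most $2\tau U=1$. Since $\beta=O(1+k\Lambda)$, $J=O(\Lambda)$ and $k,d\le m$, the theorem follows from (6). ∎
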